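# Superlinear convergence of inexact Levenberg-Marquardt methods at the critical order of the Hölderian error bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the Jacobian of a system $F(x)=0$ be Hölder continuous of order $\upsilon\in(0,1]$ with constant $L$. Known superlinear rates for inexact Levenberg-Marquardt (LM) methods need a Hölderian error bound of order strictly above $1/(1+\upsilon)$. We treat the critical order, that is, the local bound $\|F(x)\|\ge c\,\mathrm{dist}(x,X^*)^{1+\upsilon}$. If $c>(3-\upsilon)L/(1+\upsilon)$, we show that the Lipschitzian error bound follows, so that the inexact LM family of Zhao and Tang converges locally with an explicit order whenever that order exceeds one. For $\upsilon=1$ the condition reads $c>L$ and is best possible. If only $c>L/(1+\upsilon)$, the Lipschitzian bound can fail, as we show for $\upsilon>1/2$. We prove that an inexact LM method with a sufficiently large damping constant and occasional random perturbation vectors still converges locally, and that almost surely its residuals have order $1+\upsilon$. For this method the condition $c>L/(1+\upsilon)$ is best possible for every $\upsilon$.

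**Keywords:** nonlinear equations; inexact Levenberg-Marquardt method; Hölderian local error bound; critical exponent; random perturbation

**Mathematics Subject Classification:** 65H10, 65K05, 49J53

## 1. Introduction

This paper concerns the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and has a nonempty zero set $X^*$. We write $J(x)=F'(x)$, $F_k=F(x_k)$, $J_k=J(x_k)$ and $\delta_k=\mathrm{dist}(x_k,X^*)$. All norms are Euclidean or spectral. An inexact Levenberg-Marquardt (LM) method sets $x_{k+1}=x_k+d_k$, where

$$(J_k^TJ_k+\mu_kI)d_k=-J_k^TF_k+p_k \tag{1.2}$$

for a parameter $\mu_k>0$ and a perturbation vector $p_k$.

The local theory rests on an error bound

$$\kappa\,\mathrm{dist}(x,X^*)\le\|F(x)\|^\gamma \tag{1.3}$$

near a solution. For $\gamma=1$ and a Lipschitz Jacobian, quadratic convergence of the exact method is due to Yamashita and Fukushima [17] and Fan and Yuan [6], and inexact methods are analyzed in [4, 5, 7]. For $\gamma\le1$ and a Jacobian that is Hölder continuous of order $\upsilon$, see [1] for the exact method and [15, 16] for inexact ones. Zhao and Tang [18] considered the family

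$$\mu_k=\sigma\|F_k\|^\alpha+(1-\sigma)\|J_k^TF_k\|^\alpha,\qquad \|p_k\|\le\tau\|F_k\|^{\alpha+\theta}+(1-\tau)\|J_k^TF_k\|^{\alpha+\theta}, \tag{1.4}$$

with $\sigma,\tau\in[0,1]$, $\alpha,\theta>0$ and equality in the second relation. Their main result [18, Theorem 2.1] assumes $\upsilon>2/\gamma-2$, $\alpha<2\gamma(1+\upsilon)/(2-\gamma)$ and $\theta>(2-2\gamma)\alpha/\gamma$. For a sequence that stays near a solution and converges to $X^*$, it gives the order

$$h=\gamma\min\Big\{1+\alpha,\ 1+\upsilon,\ \alpha+\theta,\ \tfrac{(2\gamma-2)\alpha}{\gamma}+\theta+\upsilon,\ (1+\upsilon)\big(1+\upsilon-\tfrac{(2-\gamma)\alpha}{2\gamma}\big),\ (1+\upsilon)\big(\tfrac{(2\gamma-2)\alpha}{\gamma}+\theta\big)\Big\}.$$

All superlinear results of this kind that we know require $\gamma>1/(1+\upsilon)$. For $\upsilon=1$, [18] needs $\gamma>2/3$ and [15, Theorem 1] needs $\gamma>(\sqrt5-1)/2$. The analysis of proximal Newton methods by Lee and Wright [12] needs $\gamma>1/2$. There is a real obstacle at the endpoint: Newton-type methods can be attracted, at a linear rate, to solutions where the Lipschitzian error bound fails [10].

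We study the endpoint $\gamma=1/(1+\upsilon)$, written as $\|F(x)\|\ge c\,\mathrm{dist}(x,X^*)^{1+\upsilon}$. Let $L$ be the Hölder constant of $J$, and put

$$\ell=\frac L{1+\upsilon},\qquad \nu=\min\Big\{1,\theta,1+\upsilon-\frac\alpha2\Big\},\qquad H=\min\{\alpha+\nu,(1+\upsilon)\nu\}. \tag{1.5}$$

The ratio $c/\ell$ has two thresholds.

1. **If $c>(3-\upsilon)\ell$**, the Lipschitzian error bound holds (Theorem 2.1). The family (1.4) then converges locally with order $H$, provided $H>1$ (Theorem 2.2). For $\upsilon=1$ the condition is $c>L$, and both conclusions can fail when $c=L$. Every case $\gamma>1/(1+\upsilon)$ is included, and $H\ge h/\gamma$ under the hypotheses of [18].

2. **If $c>\ell$**, every small ball centered on $X^*$ contains a ball of proportional radius, also centered on $X^*$, in which the Lipschitzian bound holds at every solution (Theorem 3.1). A random perturbation vector can reach such a ball. This gives a method which, for a large enough damping constant, converges locally and almost surely has order $1+\upsilon$ in the residual (Theorem 3.2). For every $\upsilon$, this can fail when $c=\ell$.

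The second result covers problems such as $x_1^2-x_2^2=0$ near the origin. There (1.3) fails for every $\gamma>1/2$, and the family (1.4) has runs that are not superlinearly convergent, whatever its parameters.

The closest predecessor of Theorem 2.1 is [1, Proposition 1], which shows that an isolated solution with a noninjective Jacobian must have $\gamma\le1/(1+\upsilon)$. Behling and Iusem [3] described $X^*$ under the Lipschitzian bound. Our proofs use the classical Lyapunov-Schmidt reduction, a slope argument of the kind surveyed in [9], and convex hulls of nearest points as in the critical point theory of distance functions [8]. The random vector in Section 3 has the form used in randomize-then-optimize sampling [2]. Random perturbations are also a known device for leaving saddle points [11].

Section 2 treats the first threshold and Section 3 the second. Section 4 gives the examples showing sharpness.

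## 2. Convergence rate at the critical order

Let $N(x,r)$ be the closed ball with center $x$ and radius $r$, and put $\gamma_0=1/(1+\upsilon)$.

**Assumption 2.1.** There are $x^*\in X^*$, $\upsilon\in(0,1]$ and $r,c,L>0$ such that, for all $x,y\in N(x^*,r)$,

$$\text{(a)}\quad c\,\mathrm{dist}(x,X^*)^{1+\upsilon}\le\|F(x)\|,\qquad\qquad \text{(b)}\quad \|J(x)-J(y)\|\le L\|x-y\|^\upsilon .$$

If (1.3) holds near $x^*$ with $\gamma>\gamma_0$, then (a) holds with $c$ as large as we please once $r$ is reduced. Condition (b) gives

$$\|F(y)-F(x)-J(x)(y-x)\|\le\ell\|y-x\|^{1+\upsilon},\qquad x,y\in N(x^*,r). \tag{2.1}$$

We call $z\in X^*$ *regular* if (1.3) holds near $z$ with $\gamma=1$ and some $\kappa>0$. This does not require $J(z)$ to have full rank. The singular values of $J(x)$ are denoted by $s_1(x)\ge s_2(x)\ge\cdots$, and $s_0(x)=+\infty$.

The first lemma eliminates the directions with large singular values, at an arbitrarily small cost in the constant $\ell$.

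**Lemma 2.1.** *Let Assumption 2.1 hold. Let $z\in X^*$, $N(z,\rho)\subset N(x^*,r)$ and $K\ge3$, and suppose that $s_j:=s_j(z)\ge KL\rho^\upsilon$ for some $j\ge0$. Let $V$ be spanned by the first $j$ right singular vectors of $J(z)$, and let $P$ be the orthogonal projector onto the span of the first $j$ left singular vectors. Put*

$$T=V^\perp,\qquad B=\{t\in T:\|t\|\le\rho/2\},\qquad \ell_K=\Big(\frac K{K-1}\Big)^3\ell .$$

*There is a $C^1$ map $g:B\to V$ with $g(0)=0$ and $\|g'\|\le1/(K-1)$ such that $\Phi(t)=z+t+g(t)$, $G=F\circ\Phi$ and $Z=G^{-1}(0)$ satisfy $PG\equiv0$ and the following.*

(i) *$\|G(t')-G(t)-G'(t)(t'-t)\|\le\ell_K\|t'-t\|^{1+\upsilon}$ for $t,t'\in B$.*

(ii) *$\|G(t)\|\ge c\,\mathrm{dist}(t,Z)^{1+\upsilon}$ for $\|t\|\le\rho/8$.*

(iii) *If $G(t)=0$ for all $\|t\|\le\rho'$, where $\rho'\le\rho/2$, then every solution $z'$ with $\|z'-z\|<\rho'$ is regular.*

(iv) *If $G'(t)\ne0$, then $s_{j+1}(\Phi(t))\ge\frac16\min\{s_j,\|G'(t)\|\}$.*

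*Proof.* For $j=0$ we take $g=0$, and the claims are immediate. Let $j\ge1$. On $N(z,\rho)$ we have $\|J(x)-J(z)\|\le s_j/K$. Hence, for such $x$ and for $v\in V$, $t\in T$,

$$\|PJ(x)v\|\ge\tfrac{K-1}Ks_j\|v\|,\qquad \|PJ(x)t\|\le\tfrac{s_j}K\|t\|,\qquad \|(I-P)J(x)v\|\le\tfrac{s_j}K\|v\|. \tag{2.2}$$

Let $A$ be the bijection $PJ(z)|_V$ from $V$ onto the range of $P$, and fix $t\in B$. On $\{v\in V:\|v\|\le\rho/2\}$, the map $v\mapsto v-A^{-1}PF(z+t+v)$ has Lipschitz constant $1/K$, and its value at $0$ has norm at most $\|t\|/K$. It therefore maps this ball into its interior and has a unique fixed point $g(t)$. Moreover $PF(\Phi(t))=0$ and

$$\|PF(z+t+v)\|\ge\tfrac12s_j\|v-g(t)\|\qquad(\|v\|\le\rho/2). \tag{2.3}$$

By the implicit function theorem and (2.2), $g$ is $C^1$ and $\|g'\|\le1/(K-1)$.

(i) Put $J=J(\Phi(t))$ and

$$E=G(t')-G(t)-J(\Phi(t')-\Phi(t)),\qquad w=g(t')-g(t)-g'(t)(t'-t)\in V .$$

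The remainder in (i) equals $E+Jw$. It is annihilated by $P$, so (2.2) gives $s_j\|w\|\le\frac K{K-1}\|E\|$, and then

$$\|E+Jw\|=\|(I-P)(E+Jw)\|\le\tfrac K{K-1}\|E\| .$$

Now apply (2.1) with $\|\Phi(t')-\Phi(t)\|\le\frac K{K-1}\|t'-t\|$.

(ii) We have $\|\Phi(t)-z\|\le\rho/4$, so a solution nearest to $\Phi(t)$ lies in $N(z,\rho/2)$. By (2.3) it equals $\Phi(t')$ for some $t'\in Z$. Thus $\mathrm{dist}(\Phi(t),X^*)\ge\|t-t'\|\ge\mathrm{dist}(t,Z)$, and Assumption 2.1(a) applies.

(iii) If $x=z+t+v$ is near $z'$, then $\Phi(t)\in X^*$. By (2.3), $\mathrm{dist}(x,X^*)\le\|v-g(t)\|\le2\|F(x)\|/s_j$.

(iv) Put $J=J(\Phi(t))$ and choose a unit vector $e\in T$ with $\|G'(t)e\|=\|G'(t)\|$. The vectors $y=v+\lambda(e+g'(t)e)$, with $v\in V$ and $\lambda\in\mathbb R$, form a space of dimension $j+1$, and $Jy=Jv+\lambda G'(t)e$. Applying $P$ and $I-P$ and using (2.2), we get

$$\|v\|\le2\|Jy\|/s_j,\qquad |\lambda|\,\|G'(t)\|\le\|Jy\|+s_j\|v\|/K\le2\|Jy\| .$$

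Hence $\|y\|\le\|v\|+2|\lambda|\le6\|Jy\|/\min\{s_j,\|G'(t)\|\}$. The max-min characterization of singular values completes the proof. □

**Lemma 2.2.** *In the setting of Lemma 2.1, let $c>\ell_K$. There is $c_1>0$, depending only on $c,\ell_K,\upsilon$, with the following property. If $0<\varrho\le\rho/16$ and $G(t_0)\ne0$ for some $\|t_0\|\le\varrho$, then there is $t_1$ with $\|t_1\|\le2\varrho$ and $\|G(t_1)\|\ge c_1\varrho^{1+\upsilon}$.*

*Proof.* Put $q=\ell_K/c<1$. Let $\|t\|\le\rho/8$ and $G(t)\ne0$, and let $\bar t\in Z$ be nearest to $t$. By Lemma 2.1(i) and (ii),

$$\|G(t)+G'(t)(\bar t-t)\|\le q\|G(t)\|,\qquad \|t-\bar t\|\le(\|G(t)\|/c)^{\gamma_0}.$$

The first inequality gives $\langle G(t),G'(t)(t-\bar t)\rangle\ge(1-q)\|G(t)\|^2$. With the second, it shows that $\chi=\|G\|^{\gamma_0}$ satisfies $\|\nabla\chi(t)\|\ge2s$, where $s=\gamma_0(1-q)c^{\gamma_0}/2$.

Let $t_1$ maximize $\chi(t)-s\|t-t_0\|$ over $\|t-t_0\|\le\varrho$. Then $\chi(t_1)\ge\chi(t_0)+s\|t_1-t_0\|>0$. An interior maximizer would have $\|\nabla\chi(t_1)\|\le s$, which is impossible. So $\|t_1-t_0\|=\varrho$ and $\chi(t_1)\ge s\varrho$. Take $c_1=s^{1+\upsilon}$. □

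**Theorem 2.1.** *If Assumption 2.1 holds with $c>(3-\upsilon)L/(1+\upsilon)$, then $x^*$ is regular.*

*Proof.* Choose $K$ with $c>(3-\upsilon)\ell_K$. Apply Lemma 2.1 with $z=x^*$, $j=\mathrm{rank}\,J(x^*)$ and a small $\rho$. Since $PG\equiv0$ and $(I-P)J(x^*)=0$, we have $G'(0)=0$. Lemma 2.1(i) then gives, for small $t$,

$$\|G(t)\|\le\ell_K\|t\|^{1+\upsilon},\qquad\|G'(t)\|\le6\ell_K\|t\|^\upsilon . \tag{2.4}$$

For the second bound, apply (i) with $\|t'-t\|=\|t\|$ and use the first bound at $t$ and $t'$.

By Lemma 2.1(iii), it suffices to show that $G$ vanishes near $0$. Suppose that it does not, and put

$$a=\limsup_{t\to0}\frac{\mathrm{dist}(t,Z)}{\|t\|}.$$

*Step 1: $a>0$ and $a^2<1/2$.* Lemma 2.1(ii) and (2.4) give $a^{1+\upsilon}\le\ell_K/c<1/2$, so $a^2<1/2$. For each small $\varrho$, Lemma 2.2 and (2.4) give a point $t_1$ with $\|t_1\|\le2\varrho$ and

$$c_1\varrho^{1+\upsilon}\le\|G(t_1)\|\le6\ell_K(4\varrho)^\upsilon\,\mathrm{dist}(t_1,Z).$$

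Hence $a>0$.

*Step 2: rescaling.* Take $t_i\to0$ realizing the upper limit, and put $\epsilon_i=\|t_i\|$, $Z_i=Z/\epsilon_i$ and $G_i(t)=G(\epsilon_it)/\epsilon_i^{1+\upsilon}$. On any bounded set and for large $i$, the pair $(G_i,Z_i)$ satisfies (2.4) and Lemma 2.1(i), (ii) with unchanged constants.

All $Z_i$ contain $0$. By compactness of set convergence [14, Chapter 4], we may pass to a subsequence along which $\mathrm{dist}(\cdot,Z_i)\to\mathrm{dist}(\cdot,Z_\infty)$ locally uniformly, for a closed set $Z_\infty\subset T$. We may also assume that $t_i/\epsilon_i\to u$. Then $\|u\|=1$ and

$$\mathrm{dist}(t,Z_\infty)\le a\|t\|\quad(t\in T),\qquad \mathrm{dist}(u,Z_\infty)=a. \tag{2.5}$$

*Step 3: nearest points.* Put $b=a^2$ and $y=(1-b)u$. Let $\Pi$ be the compact set of points of $Z_\infty$ nearest to $u$. We claim that $y\in\mathrm{conv}\,\Pi$.

Otherwise, separation gives $e\in T$ with $\langle e,u-w\rangle>b\langle e,u\rangle$ for all $w\in\Pi$. For $s>0$, let $w_s\in Z_\infty$ be nearest to $u+se$. By (2.5),

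$$b\|u+se\|^2\ge\|u+se-w_s\|^2\ge b+2s\langle e,u-w_s\rangle .$$

Let $s\downarrow0$ along a sequence for which $w_s\to w\in\Pi$. We obtain $b\langle e,u\rangle\ge\langle e,u-w\rangle$, a contradiction.

Thus $y=\sum_l\lambda_lw_l$ is a finite convex combination of points $w_l\in\Pi$, and

$$\sum_l\lambda_l\|w_l-y\|^2=\sum_l\lambda_l\|w_l-u\|^2-\|u-y\|^2=b(1-b). \tag{2.6}$$

*Step 4: an upper bound for $c$.* By (2.4) we may assume that $G_i(y)\to A_0$, $G_i'(y)\to A_1$ and $G_i(u)\to A_2$. Each $w_l$ is a limit of zeros of the $G_i$, and $G_i(0)=0$. Expanding at $y$ and passing to the limit, we find

$$\|A_0+A_1(w_l-y)\|\le\ell_K\|w_l-y\|^{1+\upsilon},\qquad \|A_0-A_1y\|\le\ell_K(1-b)^{1+\upsilon},$$

$$\|A_2-A_0-A_1(u-y)\|\le\ell_Kb^{1+\upsilon}.$$

Average the first inequality with the weights $\lambda_l$. By (2.6) and Jensen's inequality, $\|A_0\|\le\ell_K(b(1-b))^{(1+\upsilon)/2}$. Since $u-y=\frac b{1-b}y$,

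$$A_0+A_1(u-y)=\frac{A_0}{1-b}-\frac b{1-b}(A_0-A_1y).$$

Also $\|A_2\|\ge c\,b^{(1+\upsilon)/2}$ by Lemma 2.1(ii). Combining these facts and dividing by $\ell_Kb^{(1+\upsilon)/2}$ gives

$$\frac c{\ell_K}\le(1-b)^{-(1-\upsilon)/2}+b^{(1-\upsilon)/2}(1-b)^\upsilon+b^{(1+\upsilon)/2}.$$

By $b<1/2$ and the weighted arithmetic-geometric mean inequality, the three terms are at most

$$(1-\upsilon)\sqrt2+\upsilon,\qquad(1-\upsilon)\sqrt b+\upsilon(1-b),\qquad(1-\upsilon)\sqrt b+\upsilon b .$$

Their sum is at most $2\sqrt2(1-\upsilon)+2\upsilon\le3-\upsilon$. This contradicts the choice of $K$. □

Near a regular solution, one step can be estimated by a singular value splitting in the manner of [6, 16, 18]. We write $a\asymp b$ if $a/b$ lies between two positive constants.

**Lemma 2.3.** *Let Assumption 2.1(b) hold, and let $z$ be a regular solution with $\|z-x^*\|<r$. For $x_k\notin X^*$ near $z$ we have $\|F_k\|\asymp\|J_k^TF_k\|\asymp\delta_k$. If moreover $\mu_k\asymp\delta_k^\alpha$, $\|p_k\|=O(\delta_k^{\alpha+\theta})$ and $\nu>0$, then*

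$$\|d_k\|=O(\delta_k^\nu),\qquad\|F(x_k+d_k)\|=O(\delta_k^H).$$

*Proof.* We drop the index $k$. Let $\kappa$ be the error bound constant near $z$, and let $\bar x\in X^*$ be nearest to $x$. Write $F=J(x-\bar x)+E$, where $\|E\|\le\ell\delta^{1+\upsilon}$. Clearly $\|F\|\asymp\delta$ and $\|J^TF\|=O(\delta)$. The inequality $\|J^TF\|\delta\ge\|F\|^2-\|F\|\|E\|$ proves the first claim.

Next, let $s>0$ be a singular value of $J(\bar x)$ with unit right singular vector $v$. For solutions $w\to\bar x$, (2.1) gives $\langle v,w-\bar x\rangle=o(\|w-\bar x\|)$. Hence $\mathrm{dist}(\bar x+tv,X^*)=t+o(t)$ as $t\downarrow0$, while $\|F(\bar x+tv)\|=st+o(t)$. Thus $s\ge\kappa$. For small $\delta$, each singular value of $J=J(x)$ is therefore at least $\kappa/2$ or at most $L\delta^\upsilon$. Splitting a vector $w$ accordingly gives

$$\|Jw\|\le(2/\kappa)\|J^TJw\|+L\delta^\upsilon\|w\|. \tag{2.7}$$

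From (1.2) and $\|(J^TJ+\mu I)^{-1}J^T\|\le1/(2\sqrt\mu)$ we get

$$\|d\|\le\delta+\frac{\|E\|}{2\sqrt\mu}+\frac{\|p\|}\mu=O(\delta^\nu).$$

For $w=d+x-\bar x$ we have $F+Jd=Jw+E$ and $J^TJw=p-\mu d-J^TE$. By (2.1) and (2.7),

$$\|F(x+d)\|=O\big(\delta^{\alpha+\theta}+\delta^{\alpha+\nu}+\delta^{1+\upsilon}+\delta^{\upsilon+\nu}+\delta^{(1+\upsilon)\nu}\big).$$

Since $\nu\le\min\{1,\theta\}$, the smallest exponent is $H$. □

**Theorem 2.2.** *Let Assumption 2.1 hold with $c>(3-\upsilon)L/(1+\upsilon)$, and let $H>1$. If $x_0$ is close enough to $x^*$, every sequence generated by (1.2) and (1.4) either reaches $X^*$ or converges to some $x_\infty\in X^*$ with*

$$\delta_{k+1}=O(\delta_k^H),\qquad\|x_k-x_\infty\|=O(\delta_k^\nu).$$

*If also $\theta\ge1$ and $\alpha\le2\upsilon$, then $\|x_{k+1}-x_\infty\|=O(\|x_k-x_\infty\|^H)$.*

*Proof.* The condition $H>1$ implies $\nu>0$. By Theorem 2.1 and Lemma 2.3, there are $r',C>0$ such that $x_k\in N(x^*,r')$ implies

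$$\|d_k\|\le C\delta_k^\nu,\qquad\delta_{k+1}\le C\delta_k^H\le\delta_k/2 .$$

If $\|x_0-x^*\|+C\delta_0^\nu/(1-2^{-\nu})\le r'$, induction keeps all iterates in $N(x^*,r')$. Summing the steps gives convergence and $\|x_k-x_\infty\|\le C\delta_k^\nu/(1-2^{-\nu})$. In the last case of the theorem $\nu=1$, so $\|x_k-x_\infty\|\asymp\delta_k$. □

Written out, the order is

$$H=\min\{1+\alpha,\ 1+\upsilon,\ \alpha+\theta,\ (1+\upsilon)\theta,\ (1+\upsilon)(1+\upsilon-\alpha/2)\}.$$

This is the value of $h$ at $\gamma=1$, and a termwise comparison gives $H\ge h/\gamma$ for $\gamma\le1$. The hypothesis $\upsilon>2/\gamma-2$ of [18] implies $\gamma>\gamma_0$, so Theorem 2.2 contains every superlinear case of [18, Theorem 2.1].

**Corollary 2.1.** *Suppose that, near $x^*\in X^*$, the Jacobian is $L$-Lipschitz and $\|F(x)\|\ge c\,\mathrm{dist}(x,X^*)^2$ with $c>L$. Then for $\alpha\in[1,2]$ and $\theta\ge1$, the family (1.4) converges locally and Q-quadratically to a solution.*

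## 3. Inexact LM methods with random perturbations

We now assume only $c>\ell$, so $x^*$ need not be regular. Throughout this section

$$\alpha=\frac{2\upsilon}{1+\upsilon}=2-2\gamma_0 .$$

The method below takes ordinary inexact LM steps. When a step is too slow, it also tries (1.2) with the same matrix and a random perturbation vector.

**Algorithm 3.1.** *Choose $\xi>0$, $\theta\ge1$ and $x_0\in\mathbb R^n$. Set $\Lambda_0:=1$ and $k:=0$.*

**Step 1:** *If $F_k=0$, stop.*

**Step 2:** *Set $\mu_k:=\xi\|F_k\|^\alpha$. Find $d_k$ satisfying (1.2) with $\|p_k\|\le\|F_k\|^{\alpha+\theta}$, and put $y_k:=x_k+d_k$. If*

$$\|F(y_k)\|\le\Lambda_k\|F_k\|^{1+\upsilon}, \tag{3.1}$$

*set $x_{k+1}:=y_k$ and $\Lambda_{k+1}:=\Lambda_k$, and go to Step 4.*

**Step 3:** *Draw $\omega_k=(\omega_k',\omega_k'')$ uniformly from the unit ball of $\mathbb R^m\times\mathbb R^n$, independently of the past. Let $\hat d_k$ solve (1.2) with the perturbation vector*

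$$\hat p_k:=\xi\|F_k\|\,(J_k^T\omega_k'+\sqrt{\mu_k}\,\omega_k''),$$

*and put $\hat y_k:=x_k+\hat d_k$. Set $x_{k+1}:=\hat y_k$ if $\|F(\hat y_k)\|\le\frac12\|F_k\|$, and $x_{k+1}:=y_k$ otherwise. Set $\Lambda_{k+1}:=\Lambda_k+1$.*

**Step 4:** *Set $k:=k+1$ and go to Step 1.*

The vector $p_k$ may be any measurable function of the past. With $\beta=1-\ell/c$ and $b=\xi c^{-2\gamma_0}$, we require

$$b^\upsilon\ge8/\beta^2,\qquad\xi^2\ge64+16b. \tag{3.2}$$

Both inequalities hold for all sufficiently large $\xi$.

We first show that regular solutions occupy a fixed proportion of every scale.

**Theorem 3.1.** *Let Assumption 2.1 hold with $c>\ell$. There is $\varepsilon>0$, depending only on $n,\upsilon,c,L$, with the following property. Whenever $z_0\in X^*$ and $N(z_0,\rho_0)\subset N(x^*,r)$, there is $z\in X^*$ such that $N(z,\varepsilon\rho_0)\subset N(z_0,\rho_0)$ and all solutions in $N(z,\varepsilon\rho_0)$ are regular.*

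*Proof.* Fix $K\ge3$ with $q=\ell_K/c<1$, and let $c_1$ be given by Lemma 2.2. Choose $\eta\in(0,1/2]$ with

$$6KL\eta^\upsilon\le\min\{KL,\ (1-q)c_1/32\},$$

and put $\rho_j=\eta^j\rho_0$. Suppose that we have $z_j\in X^*$ with

$$N(z_j,\rho_j)\subset N(z_0,\rho_0),\qquad s_j(z_j)\ge KL\rho_j^\upsilon . \tag{3.3}$$

This holds for $j=0$. Apply Lemma 2.1 to $z_j$ and $\rho_j$, and put $\varrho=\rho_j/16$.

If $G(t)=0$ for all $\|t\|\le\varrho$, then Lemma 2.1(iii) proves the theorem with $z=z_j$ and $\varepsilon=\eta^n/32$.

Otherwise, take $t_1$ from Lemma 2.2 and let $\bar t\in Z$ be nearest to $t_1$. Then $\|t_1-\bar t\|\le2\varrho$ and $\|\bar t\|\le4\varrho$. By Lemma 2.1(i) and (ii),

$$2\varrho\,\|G'(\bar t)\|\ge\|G(t_1)\|-\ell_K\|t_1-\bar t\|^{1+\upsilon}\ge(1-q)c_1\varrho^{1+\upsilon}.$$

Hence $\|G'(\bar t)\|\ge(1-q)c_1\rho_j^\upsilon/32$. The solution $z_{j+1}=\Phi(\bar t)$ lies within $\rho_j/2$ of $z_j$. By Lemma 2.1(iv) and the choice of $\eta$, it satisfies (3.3) with $j+1$ in place of $j$.

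Since $J$ has at most $n$ nonzero singular values, the first alternative occurs for some $j\le n$. □

For the next two lemmas we drop the index $k$ and write

$$f=\|F(x)\|>0,\qquad\Delta=(f/c)^{\gamma_0},\qquad W=\begin{pmatrix}J\\ \sqrt\mu\,I\end{pmatrix},\qquad\varphi(d)=\|F+Jd\|^2+\mu\|d\|^2 .$$

Then $\mathrm{dist}(x,X^*)\le\Delta$, $\mu\Delta^2=bf^2$ and $\ell\Delta^{1+\upsilon}=(1-\beta)f$. Let $\bar d$ be the minimizer of $\varphi$, which is the exact LM step, and let $Q$ be the orthogonal projector onto the range of $W$. Since $\hat p=\xi fW^T\omega$,

$$W(\hat d-\bar d)=\xi f\,Q\omega . \tag{3.4}$$

The descent estimate below is related to the majorization argument of [13] for $\upsilon=1$.

**Lemma 3.1.** *Let Assumption 2.1 hold with $c>\ell$, and let (3.2) hold. Put $\vartheta=1-\beta^2/(16b)\in(1/2,1)$. There are $r_1\in(0,r)$ and $C_0>0$ such that, for $x\in N(x^*,r_1)\setminus X^*$,*

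$$\|F(x+d)\|\le\vartheta f,\qquad\max\{\|d\|,\|\hat d\|\}\le C_0f^{\gamma_0}.$$

*Proof.* Let $\bar x\in X^*$ be nearest to $x$. By (2.1), $\|F+J(\bar x-x)\|\le(1-\beta)f$. Hence

$$\varphi(s(\bar x-x))\le\big((1-\beta s)^2+bs^2\big)f^2\qquad(0\le s\le1).$$

Condition (3.2) implies $b\ge8$. Taking $s=\beta/(b+\beta^2)$ gives $\varphi(\bar d)\le(1-\beta^2/(2b))f^2$. With $D=\|\bar d\|/\Delta$, it follows that $D\le1$ and

$$\|F+J\bar d\|\le\Big(1-\frac{\beta^2}{4b}-\frac b2D^2\Big)f .$$

Distinguishing the cases $D\ge1/b$ and $D<1/b$, and using (3.2), we get

$$\ell\|\bar d\|^{1+\upsilon}\le D^{1+\upsilon}f\le\big(b^{1-\upsilon}D^2+b^{-1-\upsilon}\big)f\le\Big(\frac b2D^2+\frac{\beta^2}{8b}\Big)f .$$

The perturbation satisfies $\|d-\bar d\|\le\|p\|/\mu=o(f^{\gamma_0})$ and $\|J(d-\bar d)\|\le\|p\|/(2\sqrt\mu)=o(f)$, because $\theta>\gamma_0$. Thus (2.1) yields

$$\|F(x+d)\|\le\Big(1-\frac{\beta^2}{8b}+o(1)\Big)f\qquad(x\to x^*).$$

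Finally, (3.4) gives $\|\hat d-\bar d\|\le\xi f/\sqrt\mu=\sqrt\xi\,f^{\gamma_0}$. □

Put $C_1=C_0/(1-\vartheta^{\gamma_0})$. Let $S$ be the closed set of solutions that are not regular, with $\mathrm{dist}(\cdot,\emptyset)=+\infty$. We call an execution of Step 3 *successful* if

$$\|F(\hat y)\|\le f/2\qquad\text{and}\qquad\mathrm{dist}(\hat y,S)>C_1\|F(\hat y)\|^{\gamma_0}. \tag{3.5}$$

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, and after reducing $r_1$, there is $\pi_0>0$ such that (3.5) has probability at least $\pi_0$ for every $x\in N(x^*,r_1)\setminus X^*$.*

*Proof.* Reduce $r_1$ so that all points and balls below lie in $N(x^*,r)$. Apply Theorem 3.1 with $z_0=\bar x$ and $\rho_0=\Delta$. We obtain $z\in X^*$ with $\|z-x\|\le2\Delta$ and $\mathrm{dist}(z,S)\ge\varepsilon\Delta$. By (2.1) and (3.2),

$$\|W(z-x-\bar d)\|^2=\varphi(z-x)-\varphi(\bar d)\le\big(\ell(2\Delta)^{1+\upsilon}\big)^2+4\mu\Delta^2\le(16+4b)f^2\le\frac{\xi^2f^2}4 .$$

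So $\omega^*=W(z-x-\bar d)/(\xi f)$ lies in the range of $W$ and has norm at most $1/2$.

For $0<\eta\le1/2$, the event $\|\omega-\omega^*\|\le\eta$ has probability $\eta^{m+n}$. On this event (3.4) gives $\|W(\hat y-z)\|\le\eta\xi f$, and therefore

$$\|J(\hat y-z)\|\le\eta\xi f,\qquad\|\hat y-z\|\le\eta\sqrt\xi\,f^{\gamma_0}.$$

Integrating the Jacobian along the segment from $z$ to $\hat y$, we find

$$\|F(\hat y)\|\le\eta\xi f+L\big(2\Delta+\sqrt\xi f^{\gamma_0}\big)^\upsilon\,\eta\sqrt\xi f^{\gamma_0}=C_2\eta f,$$

where $C_2$ does not depend on $x$ or $\eta$. Also

$$\mathrm{dist}(\hat y,S)\ge\big(\varepsilon c^{-\gamma_0}-\eta\sqrt\xi\big)f^{\gamma_0}.$$

Hence (3.5) holds once $\eta$ is small enough, independently of $x$. Take $\pi_0=\eta^{m+n}$. □

**Theorem 3.2.** *Let Assumption 2.1 hold with $c>L/(1+\upsilon)$, and let $\xi$ satisfy (3.2). If $x_0$ is close enough to $x^*$, Algorithm 3.1 has the following properties.*

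(i) *Every run either stops at a solution or converges to some $x_\infty\in X^*$, with*

$$\|F_{k+1}\|\le\vartheta\|F_k\|,\qquad\|x_k-x_\infty\|\le C_1\|F_k\|^{1/(1+\upsilon)}.$$

(ii) *With probability one, Step 3 is executed only finitely often. Consequently, with probability one, the run stops or*

$$\|F_{k+1}\|=O(\|F_k\|^{1+\upsilon}),$$

*and then $x_k\to x_\infty$ with R-order at least $1+\upsilon$. The implied constant may depend on the run.*

*Proof.* (i) Suppose that $\|x_0-x^*\|+C_1\|F_0\|^{\gamma_0}\le r_1$. While $x_k\in N(x^*,r_1)$, Lemma 3.1 and the acceptance rule of Step 3 give

$$\|F_{k+1}\|\le\vartheta\|F_k\|,\qquad\|x_{k+1}-x_k\|\le C_0\|F_k\|^{\gamma_0}.$$

By induction all iterates stay in $N(x^*,r_1)$. Summing the steps proves (i).

(ii) Consider an infinite run in which Step 3 is successful at some iteration $k$. Then $x_{k+1}=\hat y_k$, and (i) and (3.5) show that $x_\infty\notin S$. We may therefore apply Lemma 2.3 at $z=x_\infty$. Since $\upsilon\le\alpha\le2\upsilon$ and $\theta\ge1$, we have $\nu=1$ and $H=1+\upsilon$. Thus there is $C$ such that

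$$\|F(y_i)\|\le C\|F_i\|^{1+\upsilon}\qquad\text{for all large }i .$$

If Step 3 were executed infinitely often, then $\Lambda_i\to\infty$ and (3.1) would hold for all large $i$, a contradiction.

So a run that executes Step 3 infinitely often is never successful. The decision to execute Step 3 is made before $\omega_k$ is drawn. Lemma 3.2 and successive conditioning therefore bound the probability of $j$ initial unsuccessful executions by $(1-\pi_0)^j$. Letting $j\to\infty$ proves the first claim.

After the last execution of Step 3, $\Lambda_k$ is constant, $x_{k+1}=y_k$, and (3.1) holds at every iteration. Together with (i), this gives the stated orders. □

## 4. Examples

**Example 4.1 (the first threshold).** Let

$$F(x)=|x_1|^{1+\upsilon}-|x_2|^{1+\upsilon},\qquad x\in\mathbb R^2,\qquad x^*=0 .$$

A zero equation may be appended to obtain a square system. Here $\mathrm{dist}(x,X^*)=\big||x_1|-|x_2|\big|/\sqrt2$ and $|F(x)|\ge\big||x_1|-|x_2|\big|^{1+\upsilon}$. The function $\mathrm{sgn}(t)|t|^\upsilon$ has Hölder constant $2^{1-\upsilon}$. So Assumption 2.1 holds with

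$$c=2^{(1+\upsilon)/2},\qquad L=(1+\upsilon)2^{3(1-\upsilon)/2},\qquad c/\ell=2^{2\upsilon-1}.$$

On the first axis, $|F|$ is a constant multiple of $\mathrm{dist}(\cdot,X^*)^{1+\upsilon}$. Hence (1.3) fails for every $\gamma>\gamma_0$, and the origin is not regular.

Let the current iterate be $(t_k,0)$ with $t_k>0$, and let $p_k$ be any nonnegative multiple of $(1,0)$. For every $\mu_k>0$, the next iterate given by (1.2) is $(t_{k+1},0)$ with

$$t_{k+1}\ge t_k-\frac{t_k}{1+\upsilon}=\frac\upsilon{1+\upsilon}\,t_k .$$

So no choice of parameters in (1.4) makes these runs superlinearly convergent.

For $\upsilon=1$ we have $c=L=2$. Thus the condition $c>L$ in Theorems 2.1 and 2.2 cannot be weakened to $c\ge L$. On the other hand, $c>\ell$ whenever $\upsilon>1/2$. For these $\upsilon$, Theorem 3.2 gives order $1+\upsilon$ almost surely from every starting point near the origin, including those on the axis.

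**Example 4.2 (the second threshold).** Let $F(x)=|x|^\upsilon x/(1+\upsilon)$ on $\mathbb R$, with $x^*=0$. Then $J(x)=|x|^\upsilon$, $L=1$ and $c=\ell$. Run Algorithm 3.1 with any $\xi>0$ from a small $x_0\ne0$.

Since $\mu_k=\xi\ell^\alpha|x_k|^{2\upsilon}$, Step 2 gives

$$y_k=(\lambda+o(1))x_k,\qquad\lambda=1-\frac1{(1+\upsilon)(1+\xi\ell^\alpha)}\in(0,1).$$

In particular $|x_k|$ decreases at least geometrically. In Step 3,

$$\hat y_k=\lambda x_k+C|x_k|\langle e_k,\omega_k\rangle,$$

where $C>0$ is a constant and $e_k\in\mathbb R^2$ is a unit vector determined by $x_k$. The variable $\langle e_k,\omega_k\rangle$ has density at most $2/\pi$. Hence $\hat y_k\ne0$ almost surely, and the event $|\hat y_k|<|x_k|/k^2$ has conditional probability $O(k^{-2})$.

By the Borel-Cantelli lemma, almost surely $|x_{k+1}|\ge|x_k|/k^2$ for all large $k$. Then $\log(1/|x_k|)=O(k\log k)$, which excludes every R-order larger than one. Thus, for each $\upsilon\in(0,1]$, the condition $c>\ell$ in Theorem 3.2 cannot be weakened to $c\ge\ell$.

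## 5. Conclusions

Superlinear convergence of inexact LM methods extends to the critical order $1/(1+\upsilon)$ of the Hölderian error bound, under conditions on its constant. For an $L$-Lipschitz Jacobian and $\|F\|\ge c\,\mathrm{dist}(\cdot,X^*)^2$, the family (1.4) with $\alpha\in[1,2]$ and $\theta\ge1$ is locally quadratically convergent when $c>L$. Algorithm 3.1, with $\xi$ large, has almost surely quadratically convergent residuals when $c>L/2$. Neither constant can be lowered for the respective method.

Some questions remain. For $\upsilon<1$, we have shown only that the best threshold for $c/\ell$ in Theorem 2.1 lies between $\max\{1,2^{2\upsilon-1}\}$ and $3-\upsilon$. Algorithm 3.1 uses $\upsilon$ and a damping constant that depends on $c$ and $L$. Our lower bound $\pi_0$ for its success probability decays rapidly with the dimension, so Theorem 3.2 is an asymptotic statement and gives no practical complexity bound.
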